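\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\tail}{\bar\Phi}

\begin{document}

\title{Standardized Gaussian Increments with Predictable Variances:
The Exact Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $S_k=\sigma_1\xi_1+\ldots+\sigma_k\xi_k$ and
$V_k=\sigma_1^2+\ldots+\sigma_k^2$, where the $\xi_k$ are i.i.d.\ standard
gaussian and each $\sigma_k>0$ is chosen on the basis of the past. Put
$$
L_n=\max_{0\leq i<j\leq n}\frac{S_j-S_i}{\sqrt{V_j-V_i}}.
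$$
For $\sigma_k\equiv1$ it is known that $L_n$ obeys the same Gumbel limit
theorem as the maximum of $Hn\log n$ independent standard gaussian variables,
where $H$ is a constant. We construct variances for which this number becomes
$n\log n\log\log n$, and prove that no predictable choice gives more, even by a
constant factor. If at most $m\leq n$ variances may differ from $1$ and all
ratios of variances are at most $K$, the worst case is
$n\log n\,\log\min(K,\log m)$, provided that $K,m\to\infty$. We also prove a
non-asymptotic tail bound for $L_n$, with optimal leading constant, for
conditionally subgaussian $\xi_k$.
\end{abstract}

\section{Introduction}
Let $\varphi$ and $\tail$ be the density and the tail of the standard normal
law. For $x>1$ and $\tau\in\R$ put
$$
u(x,\tau)=\sqrt{2\log x}
+\frac{\tau-\frac12\log\log x-\log2\sqrt\pi}{\sqrt{2\log x}}.
$$
Then $x\tail(u(x,\tau))\to e^{-\tau}$ as $x\to\infty$. Following
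Kabluchko~\cite{K07}, we say that random variables $M_n$ have
\emph{extreme-value rate} $f(n)$ if
$$
\lim_{n\to\infty}\P[M_n\leq u(f(n),\tau)]=\exp(-e^{-\tau})
\qquad\text{for all }\tau\in\R.
$$
The maximum of $n$ independent standard normal variables has rate $n$. For the
standardized increments of a standard Brownian motion $B$ the following is
known.

\begin{theorem}[\cite{SV}, \cite{K07}]\label{theo:known}
There is a constant $H\in(0,\infty)$ such that the maximum of
$(B(j)-B(i))/\sqrt{j-i}$ over the integers $0\leq i<j\leq n$ has extreme-value
rate $Hn\log n$.
\end{theorem}

If real endpoints in $[0,n]$ at distance at least $1$ are allowed, the rate
grows to $n\log^2n$ \cite[Theorem 1.6]{K07}. Thus the integer grid misses a
factor of order $\log n$. We ask how much of it can be recovered by an observer
who makes $n$ observations in increasing order of time, and chooses each time
after seeing the earlier observations. In other words, we ask how far
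Theorem~\ref{theo:known} extends to martingales with conditionally gaussian
steps. Arbitrary stopping times have to be excluded: by the law of the iterated
logarithm, they can make a single standardized increment as large as we like.

\begin{defi}
A \emph{scheme} of length $n$ consists of a filtration $(\F_k)_{k=0}^n$ and
variables $\xi_k,\sigma_k$, $k=1,\ldots,n$, such that $\xi_k$ is
$\F_k$-measurable, standard normal and independent of $\F_{k-1}$, while
$\sigma_k>0$ is $\F_{k-1}$-measurable. We write
$S_k=\sum_{l\leq k}\sigma_l\xi_l$, $V_k=\sum_{l\leq k}\sigma_l^2$ and
$$
X_{ij}=\frac{S_j-S_i}{\sqrt{V_j-V_i}},\qquad
L_n=\max_{0\leq i<j\leq n}X_{ij}.
$$
For $m\in[1,n]$ and $K\in[1,\infty]$, let $\V(n,m,K)$ be the class of schemes
such that, almost surely,
$$
\#\{k:\sigma_k\neq1\}\leq m,\qquad \max_k\sigma_k^2\leq K\min_k\sigma_k^2.
$$
\end{defi}

Note that $\V(n,n,\infty)$ contains all schemes. Our main result identifies the
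worst case in these classes.

\begin{theorem}\label{theo:main}
Let $m_n\in[1,n]$ and $K_n\in[1,\infty]$ be such that
$A_n=\min(K_n,\log m_n)\to\infty$, and put
$$
f(n)=n\log n\,\log A_n.
$$
\begin{itemize}
\item[(a)] For every sequence of schemes in $\V(n,m_n,K_n)$ and every
$\tau\in\R$,
$$
\liminf_{n\to\infty}\P[L_n\leq u(f(n),\tau)]\geq\exp(-e^{-\tau}).
$$
\item[(b)] There is a sequence of schemes in $\V(n,m_n,K_n)$, using only the
two variances $1$ and $1/\lfloor A_n\rfloor$, for which $L_n$ has extreme-value
rate $f(n)$.
\end{itemize}
\end{theorem}

In particular, the largest rate over all schemes is $n\log n\log\log n$. The
corresponding level is, up to $o(1/\sqrt{\log n})$,
$$
\sqrt{2\log n}+\frac{\frac12\log\log n+\log\log\log n-\log2\sqrt\pi+\tau}
{\sqrt{2\log n}}.
$$

Theorem~\ref{theo:known} supplies critical values for the multiscale scan test.
Since $A_n$ may grow arbitrarily slowly, these values can be invalidated by
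changing a \emph{bounded} number of the $n$ variances, although every window is
standardized by its true accumulated variance.

\begin{cor}\label{cor:bounded}
Let $c_n(\tau)=u(Hn\log n,\tau)$.
\begin{itemize}
\item[(a)] For every $\tau\in\R$ and $\delta>0$ there is $M<\infty$ such that,
for all large $n$, some scheme in $\V(n,M,M)$ satisfies
$\P[L_n>c_n(\tau)]>1-\delta$.
\item[(b)] For every fixed $M\in[1,\infty)$, with the supremum taken over
$\V(n,M,\infty)\cup\V(n,n,M)$,
$$
\lim_{\tau\to\infty}\limsup_{n\to\infty}\ \sup\P[L_n>c_n(\tau)]=0.
$$
\end{itemize}
\end{cor}

So a bound on either $m$ or $K$ preserves the order $n\log n$ of the worst
case. We do not determine the exact worst-case law for fixed $m$ or $K$.

The upper bound for unrestricted variances does not require gaussian steps.

\begin{theorem}\label{theo:ineq}
In the definition of a scheme, assume about the $\F_k$-measurable variables
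$\xi_k$ only that
\begin{equation}\label{eq:subg}
\E[e^{s\xi_k}\mid\F_{k-1}]\leq e^{s^2/2},\qquad s\in\R.
\end{equation}
There is an absolute constant $C$ such that, for all $n\geq1$ and $u\geq2$,
\begin{equation}\label{eq:ineq}
\P[L_n>u]\leq n\,(\log u+C)\,u\varphi(u).
\end{equation}
Moreover, Theorem~\ref{theo:main}(a) with $m_n=n$, $K_n=\infty$ remains true.
\end{theorem}

The term $\log u$ in~\eqref{eq:ineq} cannot be replaced by $c\log u$ with
$c<1$. Indeed, at $u=u(n\log n\log\log n,\tau)$ the right-hand side tends to
$e^{-\tau}$. For the schemes of Theorem~\ref{theo:main}(b) the left-hand side
tends to $1-\exp(-e^{-\tau})$, and $\tau$ may be taken large.

Theorem~\ref{theo:known} is due to Siegmund and Venkatraman~\cite{SV} and,
independently, to Kabluchko~\cite{K07}. Multidimensional versions appear
in~\cite{K11,SAC}, and Kabluchko and Wang~\cite{KW} treat non-gaussian i.i.d.\
steps. For the calibration of related statistics beyond i.i.d.\ gaussian noise
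see~\cite{WP,KM}. The closest result on predictable variances that we know of
is that of Chen, Qian, Rakhlin and Zhivotovskiy~\cite{CQRZ}. For Rademacher
$\xi_k$ they show that $\E\exp(S_n^2/(4V_n))\leq\sqrt e\,n$, and hence
$\E[S_n^2/V_n]\leq4\log n+2$. Applying~\eqref{eq:ineq} to $\pm\xi_k$ and
integrating, we obtain a bound which covers all windows at once:
$$
\E\max_{i<j}X_{ij}^2\leq2\log n+\log\log n+2\log\log\log n+O(1).
$$
By Theorem~\ref{theo:main}(b), all three terms are optimal
under~\eqref{eq:subg}.

Several of our tools are classical. Mixtures of exponential martingales go back
to Robbins and Siegmund~\cite{RS}; see~\cite{PKL} for their use in
self-normalization. Sums of such mixtures over starting points are statistics
of Shiryaev--Roberts type, see~\cite{Pollak}. The change of measure in
Section~\ref{sec:lower} follows Lai and Siegmund~\cite{LS}, and sampling faster
near a threshold is a familiar idea in change detection~\cite{Assaf}. The step
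which gives the sharp constant, with no assumption on the range of the
variances, is the decomposition in Lemma~\ref{lem:path}.

\section{Comparison of Extreme-Value Rates}
The table places our results next to the rates listed in~\cite{K07}. The second
entry is the Darling--Erd\H os theorem~\cite{DE}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
& maximum of & rate\\
\hline
1. & $\xi_k$, $k\leq n$ & $n$\\
2. & $B(k)/\sqrt k$, $k\leq n$ & $\log n\log\log n$\\
3. & $X_{ij}$, unit variances & $Hn\log n$\\
4. & $X_{ij}$, worst case, $m\to\infty$, $K=\infty$ & $n\log n\log\log m$\\
5. & $X_{ij}$, worst case, $m=n$, $\log n\geq K\to\infty$ & $n\log n\log K$\\
6. & $X_{ij}$, worst case over all schemes & $n\log n\log\log n$\\
7. & real windows of length $\geq1$ in $[0,n]$ & $n\log^2n$\\
\hline
\end{tabular}
\end{center}

Entries 4--6 have the following informal explanation. On the integer grid,
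windows much shorter than $\log n$ contribute little, because their excursions
above the level usually fall between grid points. When a window is seen to
approach the level, it is too late to adjust its left endpoint, but its right
endpoint can still be followed closely. For a window of length $(\log n)/A$
this requires a mesh below $1/A$ and a response to about $e^{O(A)}$ near
misses. Each left endpoint then carries a Darling--Erd\H os maximum over the
lengths between $(\log n)/A$ and $\log n$, which is worth $\log n\log A$
independent variables.

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Theorem~\ref{theo:main} also holds along subsequences, with the same proof. For
fixed $c>0$ we have $u(cx,\tau)=u(x,\tau+\log c+o(1))$ as $x\to\infty$.

If (a) fails, there is an increasing sequence $n_M\geq M$ such that every
scheme in $\V(n_M,M,M)$ has exceedance probability at most $1-\delta$. Along
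this sequence $A_n=\log M\to\infty$, so $f(n)/(n\log n)\to\infty$. This
contradicts Theorem~\ref{theo:main}(b).

If (b) fails, there is $\delta>0$ such that, for each integer $r$, the supremum
at $\tau=2r$ exceeds $\delta$ for infinitely many $n$. For large $r$ put
$A=\exp(e^r)$, and choose such an $n=n_r>n_{r-1}$ with $n\geq e^A$ and
$c_n(2r)\geq u(e^rn\log n,r/2)$. The schemes in question lie in
$\V(n,e^A,\infty)$ or in $\V(n,n,A)$, and $f(n)=e^rn\log n$ for both classes.
Letting $r\to\infty$ contradicts Theorem~\ref{theo:main}(a).
\end{proof}

Section~\ref{sec:mix} introduces the martingales and proves~\eqref{eq:ineq}.
Section~\ref{sec:upper} contains the proof of Theorem~\ref{theo:main}(a) and of
the last assertion of Theorem~\ref{theo:ineq}. The extremal scheme is
constructed in Section~\ref{sec:lower}. Constants $C$ may change from line to
line. They are absolute in Section~\ref{sec:mix} and may depend on $\tau$
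afterwards.

\section{Mixtures of Exponential Martingales}\label{sec:mix}
Throughout this section only~\eqref{eq:subg} is assumed. Let $u\geq2$ and
$\kappa=u\varphi(u)$. We use Ville's inequality: a non-negative supermartingale
started at $x$ reaches a level $\theta$ with probability at most $x/\theta$.

For $0\leq i\leq j\leq n$ and $\lambda>0$ let
$$
Y_{ij}(\lambda)=\exp\left(\lambda(S_j-S_i)-\lambda^2(V_j-V_i)/2\right).
$$
For $c\geq1$ define
\begin{align*}
R_{kj}(c)&=\int_{1/2}^{c}Y_{k-1,j}(s/\sigma_k)\,\frac{ds}s,
\qquad 1\leq k\leq j,\\
W_j(c)&=\sum_{l=1}^j\int_0^c\bigl(Y_{l-1,l}(s/\sigma_l)-1\bigr)_+\,
Y_{lj}(s/\sigma_l)\,\frac{ds}s,
\end{align*}
and put $R_{kj}(c)=\log2c$ for $j<k$. Since $\sigma_k$ is predictable,
$(R_{kj}(c))_{j=0}^n$ is a non-negative supermartingale for each $k$.

\begin{lemma}\label{lem:W}
For $\theta>0$ we have $\P[\max_jW_j(c)\geq\theta]\leq n(\log c+C)/\theta$.
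\end{lemma}
\begin{proof}
Let $\Lambda=Y_{j-1,j}(s/\sigma_j)=e^{s\xi_j-s^2/2}$, and take all expectations
conditionally on $\F_{j-1}$. By~\eqref{eq:subg}, $\E\Lambda\leq1$,
$\E\Lambda^2\leq e^{s^2}$ and $\E\xi_j=0$. Jensen's inequality gives
$\E\Lambda\geq e^{-s^2/2}$. Hence
$$
\E(\Lambda-1)_+\leq\min\left(1,(e^{s^2}-2e^{-s^2/2}+1)^{1/2}\right)
\leq\min(1,Cs).
$$
So the term $l=j$ of $W_j(c)$ has conditional mean at most $\log c+C$, and the
earlier terms do not increase in conditional mean. Apply Ville's inequality to
$W_j(c)+(n-j)(\log c+C)$.
\end{proof}

The next lemma replaces the usual Poisson approximation.

\begin{lemma}\label{lem:product}
For $\theta>\log2c$,
$$
\P\left[\max_{k,j}R_{kj}(c)<\theta\right]
\geq\left(1-\frac{\log2c}\theta\right)^n.
$$
\end{lemma}
\begin{proof}
Put $\Pi_j=\prod_{k=1}^n(1-R_{kj}(c)/\theta)_+$. Given $\F_{j-1}$, every factor
is a non-negative, non-increasing function of the single real variable $\xi_j$.
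By Chebyshev's association inequality and then Jensen's inequality,
$$
\E[\Pi_j\mid\F_{j-1}]
\geq\prod_{k=1}^n\E\bigl[(1-R_{kj}(c)/\theta)_+\mid\F_{j-1}\bigr]
\geq\Pi_{j-1}.
$$
Thus $\Pi$ is a submartingale with values in $[0,1]$. Stopping it at its first
zero shows that it has no zero with probability at least $\Pi_0$.
\end{proof}

Now we relate these processes to $L_n$. Put
$\theta_u=(1-2\tail(u/2))/\kappa$.

\begin{lemma}\label{lem:path}
Suppose that $X_{ij}>u$. Then
\begin{itemize}
\item[(a)] $W_j(2u)\geq\theta_u-\log3$;
\item[(b)] either $W_j(2)\geq\theta_u-\log3$, or for some $k$ with $i<k\leq j$
$$
W_j(2)+R_{kj}\left(\frac{2u\sigma_k}{\sqrt{V_j-V_{k-1}}}\right)\geq\theta_u.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $y=V_j-V_i$ and $I=[u/(2\sqrt y),3u/(2\sqrt y)]$, so that
$\int_Id\lambda/\lambda=\log3$. Substituting $\lambda\sqrt y=u+x$ and using
$(u+x)^{-1}+(u-x)^{-1}\geq2/u$, we get
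$$
\int_IY_{ij}(\lambda)\frac{d\lambda}\lambda
\geq e^{u^2/2}\int_{-u/2}^{u/2}\frac{e^{-x^2/2}}{u+x}\,dx\geq\theta_u.
$$
Since $Y_{l-1,j}-Y_{lj}=(Y_{l-1,l}-1)Y_{lj}$, we have for $i\leq h\leq j$
\begin{equation}\label{eq:tele}
Y_{ij}\leq Y_{hj}+\sum_{l=i+1}^h(Y_{l-1,l}-1)_+Y_{lj}.
\end{equation}
We integrate this over $I$ with respect to $d\lambda/\lambda$.

For (a) take $h=j$. Then $Y_{hj}=1$, and $\lambda\sigma_l\leq2u$ on $I$ for all
$i<l\leq j$.

For (b) call an index $l\in(i,j]$ large if $\sigma_l>\sqrt y/u$. The other
indices satisfy $\lambda\sigma_l\leq2$ on $I$. If there is no large index,
$h=j$ gives the first alternative. Otherwise let $k$ be the first large index
and take $h=k-1$. The sum in~\eqref{eq:tele} contributes at most $W_j(2)$, and
on $I$ we have $1/2\leq\lambda\sigma_k\leq2u\sigma_k/\sqrt{V_j-V_{k-1}}$. This
gives the second alternative.
\end{proof}

\begin{proof}[\textbf{Proof of inequality~\eqref{eq:ineq}}]
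The number $\kappa(\theta_u-\log3)=1-2\tail(u/2)-\kappa\log3$ is at least $1/2$
for $u\geq2$, and equals $1-O(e^{-u^2/8})$. By Lemmas~\ref{lem:path}(a)
and~\ref{lem:W},
$$
\P[L_n>u]\leq n\kappa(\log2u+C)(1+Ce^{-u^2/8})\leq n\kappa(\log u+C').
$$
This is the required bound.
\end{proof}

\section{The Upper Bound}\label{sec:upper}
Here we prove Theorem~\ref{theo:main}(a). Fix $\tau$ and a sequence of schemes.
We drop the index $n$ from $m_n,K_n,A_n$, and write $u=u(f(n),\tau)$ and
$\kappa=u\varphi(u)$. We always take $n$ large.

\begin{rem}\label{rem:tail}
Since $A\leq\log n$ and $f(n)\tail(u)\to e^{-\tau}$, we have
$$
u^2\sim2\log n,\qquad\tfrac12n\kappa\log A\to e^{-\tau},\qquad n\kappa\to0.
$$
\end{rem}

Put $D=5A$. Let $G_k$ be the event that, for some $j\geq k$,
\begin{equation}\label{eq:short}
V_j-V_{k-1}<u^2\sigma_k^2/D\qquad\text{and}\qquad R_{kj}(2u)\geq1/(2\kappa).
\end{equation}
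These events describe exceedances by windows which are short in units of their
first step. The restrictions on the variances are needed only to show that
\begin{equation}\label{eq:G}
\P[G_1\cup\ldots\cup G_n]\to0.
\end{equation}
We treat the cases $A=K$ and $A=\log m$ separately, after two preliminary
lemmas.

\begin{lemma}\label{lem:RX}
Let $k\leq j$ and $z=\max(X_{k-1,j},u/2)$. Then
$$
\kappa R_{kj}(2u)\leq Ce^{(z^2-u^2)/2}.
$$
In particular, there is a constant $C_0$ such that~\eqref{eq:short} implies
$X_{k-1,j}\geq u_0$, where $u_0=\sqrt{u^2-C_0}$.
\end{lemma}
\begin{proof}
After a linear substitution, $R_{kj}(2u)$ is at most $\int e^{sz-s^2/2}ds/s$,
taken over an interval of $ds/s$-measure $\log4u$. Splitting at $s=z/2$, we
obtain
$$
R_{kj}(2u)\leq e^{3z^2/8}\log4u+\frac{2\sqrt{2\pi}}ze^{z^2/2}
\leq\frac Cue^{z^2/2}.
$$
Both assertions follow.
\end{proof}

The next lemma improves Ville's inequality when no step is small.

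\begin{lemma}\label{lem:over}
Let $\lambda\geq1$, let $s_1,\ldots,s_n\geq\lambda$ be predictable, and put
$Z_j=\sum_{l\leq j}(s_l\xi_l-s_l^2/2)$. Then, for $w\geq0$,
$$
\P\left[\max_jZ_j>w\right]\leq Ce^{-w}/\lambda.
$$
\end{lemma}
\begin{proof}
Let $d\Q=e^{Z_n}d\P$. Under $\Q$ and given $\F_{j-1}$, the variable $Z_j$ is
normal with mean $Z_{j-1}+s_j^2/2$ and variance $s_j^2$. Denote its conditional
density by $q_j$, and put $x_j=(w-Z_{j-1})/s_j$. On $\{Z_{j-1}\leq w\}$,
$$
\P[Z_j>w\mid\F_{j-1}]=\tail(x_j+s_j/2)\leq\frac2{s_j}\varphi(x_j+s_j/2)
=2e^{Z_{j-1}-w}q_j(w).
$$
For $0\leq h\leq\lambda$ we have
$q_j(w+h)+q_j(w-h)\geq2e^{-1/2}q_j(w)\geq q_j(w)$. Hence
$\lambda q_j(w)\leq\Q[|Z_j-w|\leq\lambda\mid\F_{j-1}]$. Summing over $j$ gives
$$
\P\left[\max_jZ_j>w\right]
\leq\frac{2e^{-w}}\lambda\,\E_\Q\#\{j:|Z_j-w|\leq\lambda\}.
$$
After a visit to $[w-\lambda,w+\lambda]$, the next step leads above
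$w+2\lambda$ with conditional $\Q$-probability at least $\tail(3)$. From there
a return has probability at most $e^{-\lambda}\leq e^{-1}$, because $e^{-Z_j}$
is a $\Q$-martingale. So each visit is the last one with conditional
probability at least $\tail(3)(1-e^{-1})$, and the expected number of visits is
bounded.
\end{proof}

\begin{lemma}\label{lem:K}
If $A=K$, then $\P[G_k]\leq C\kappa$ for all $k$, and hence~\eqref{eq:G} holds.
\end{lemma}
\begin{proof}
Condition on $\F_{k-1}$. The event $G_k$ does not change if
$\sigma_k,\ldots,\sigma_n$ are multiplied by a common factor, so we may assume
$\sigma_k^2=K$. Then $\sigma_l\geq1$ for $l\geq k$. On $G_k$ there is $j$ with
$y=V_j-V_{k-1}<u^2$ and $X_{k-1,j}\geq u_0$.

Put $\lambda_r=(1+1/u)^r$, and choose $r\geq0$ with
$\lambda_r\leq u/\sqrt y<\lambda_{r+1}$. Both $s=\lambda_r\sqrt y$ and $u_0$
lie in $[u-1,u]$, so
$$
\log Y_{k-1,j}(\lambda_r)\geq su_0-s^2/2>u_0^2/2-1.
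$$
Applying Lemma~\ref{lem:over} with $s_l=\lambda_r\sigma_l$, $l\geq k$, for each
$r$, we get
$$
\P[G_k]\leq Ce^{-u_0^2/2}\sum_{r\geq0}\lambda_r^{-1}
=Ce^{-u_0^2/2}(u+1)\leq C\kappa.
$$
It remains to recall that $n\kappa\to0$.
\end{proof}

\begin{lemma}\label{lem:m}
If $A=\log m$, then~\eqref{eq:G} holds.
\end{lemma}
\begin{proof}
If $m>\sqrt n$, then $D>u^2$. Since $V_j-V_{k-1}\geq\sigma_k^2$, all $G_k$ are
then empty. So assume $m\leq\sqrt n$. Put $d=\lfloor u^2/D\rfloor$ and
$$
\zeta_{rl}=\frac{\xi_{r-l+1}+\ldots+\xi_r}{\sqrt l},\qquad
N_r(x)=\#\{1\leq l\leq\min(r,d):\zeta_{rl}\geq x\}.
$$
The joint law of these variables does not depend on the scheme. A pair $(k,j)$
satisfying~\eqref{eq:short} is of one of three types.

\emph{Type 1: $\sigma_k\neq1$.} By Ville's inequality,
$\P[G_k\mid\F_{k-1}]\leq2\kappa\log4u$. As $\sigma_k$ is predictable, a pair of
this type exists with probability at most $2m\kappa\log4u\to0$.

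\emph{Type 2: $\sigma_k=\ldots=\sigma_j=1$.} Then $N_j(u_0)\geq1$ by
Lemma~\ref{lem:RX}. This happens for some $j$ with probability at most
$nd\,\tail(u_0)\leq Cn\kappa\to0$.

\emph{Type 3: $\sigma_k=\ldots=\sigma_r=1\neq\sigma_{r+1}$ for some
$k\leq r<j$.} Here $r-k+1\leq d$. For fixed $k,r$ the condition on the
variances is $\F_r$-measurable. When it holds, Ville's inequality and
Lemma~\ref{lem:RX} show that the conditional probability that $R_{kj}(2u)$
reaches $1/(2\kappa)$ at some $j>r$ is at most $Cg(\zeta_{r,r-k+1})$, where
$$
g(x)=\min\left(1,e^{(\max(x,u/2)^2-u^2)/2}\right)
=e^{-3u^2/8}+\int_0^{3u^2/8}e^{-w}1_{x\geq x_w}\,dw
$$
and $x_w=\sqrt{u^2-2w}\in[u/2,u]$. Let $J=\{1\leq r<n:\sigma_{r+1}\neq1\}$, so
that $|J|\leq m$. A pair of type 3 therefore exists with probability at most
\begin{equation}\label{eq:type3}
Cmd\,e^{-3u^2/8}+C\int_0^{3u^2/8}e^{-w}\,\E\sum_{r\in J}N_r(x_w)\,dw.
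\end{equation}
The first term is at most $n^{-1/4+o(1)}$.

Since $J$ is random, we bound the second term through second moments. For
$l'<l\leq d$, the correlation of $\zeta_{rl}$ and $\zeta_{rl'}$ is
$\rho=\sqrt{l'/l}$, and $(1-\rho)/(1+\rho)\geq(l-l')/(4u^2)$. Consider the sum
of the two variables, and use that $\tail(x)e^{x^2/2}$ is decreasing. For
$x\geq u/2$ this gives
$$
\P[\zeta_{rl}\geq x,\ \zeta_{rl'}\geq x]
\leq\tail\left(x\sqrt{\frac2{1+\rho}}\right)\leq\tail(x)e^{-(l-l')/32}.
$$
Thus $\E N_r(x)^2\leq Cd\,\tail(x)$. Since $\tail(x_w)\leq2\kappa e^w/u^2$,
$$
\E\sum_{r=1}^nN_r(x_w)^2\leq\mu e^w,\qquad\text{where }\mu=Cn\kappa/A\leq1.
$$
Using $N_r\leq N_r^2$ on the one hand and the Cauchy--Schwarz inequality on the
other, we obtain
$$
\E\sum_{r\in J}N_r(x_w)\leq\min\left(\mu e^w,\sqrt{me^w}\right).
$$
Take the first bound for $w\leq2A$ and the second for $w>2A$. As $m=e^A$, the
integral in~\eqref{eq:type3} is at most $2A\mu+2e^{-A/2}$, which tends to $0$.
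\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:main}(a)}]
Fix $\eps\in(0,1/4)$ and let $\theta=(1-2\eps)/\kappa$. By Lemma~\ref{lem:W},
$$
\P\left[\max_jW_j(2)\geq\eps/\kappa\right]\leq Cn\kappa/\eps\to0.
$$
Suppose that $L_n>u$, that $\max_jW_j(2)<\eps/\kappa$, and that no $G_k$
occurs. Since $\kappa\theta_u\to1$, Lemma~\ref{lem:path}(b) provides $k\leq j$
with
$$
R_{kj}(c)\geq\theta,\qquad c=2u\sigma_k/\sqrt{V_j-V_{k-1}}\leq2u.
$$
As $G_k$ does not occur, $V_j-V_{k-1}\geq u^2\sigma_k^2/D$. Hence
$c\leq2\sqrt D$ and $R_{kj}(2\sqrt D)\geq\theta$. By~\eqref{eq:G} and
Lemma~\ref{lem:product},
$$
\P[L_n\leq u]\geq\left(1-\frac{\kappa\log(4\sqrt D)}{1-2\eps}\right)^n-o(1).
$$
By Remark~\ref{rem:tail}, the right-hand side tends to
$\exp(-e^{-\tau}/(1-2\eps))$. Let $\eps\downarrow0$.
\end{proof}

If $m=n$ and $K=\infty$, the events $G_k$ are empty, and this argument uses
only the lemmas of Section~\ref{sec:mix}. This proves the last assertion of
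Theorem~\ref{theo:ineq}.

\section{Construction of an Extremal Scheme}\label{sec:lower}
It remains to prove Theorem~\ref{theo:main}(b). Let $B$ be a standard Brownian
motion. For large $n$ put
$$
a=u(f(n),0),\quad\Delta=\frac A{\log A},\quad\alpha=a-\frac{2\Delta}a,\quad
N=\lfloor A\rfloor,\quad\ell=\lceil\log n\rceil.
$$
Call an integer $j\geq1$ an \emph{alarm} if
$$
\frac{B(j)-B(j-l)}{\sqrt l}\geq\alpha
\quad\text{for some integer }1\leq l\leq\min(j,\ell).
$$
We observe $B$ at all non-negative integers. If $j$ is one of the first
$\lfloor e^{A/3}\rfloor$ alarms, we also observe it at
$j+1/N,\ldots,j+(N-1)/N$. Let $0=V_0<V_1<\ldots<V_n$ be the first $n+1$
observation times. Put $S_k=B(V_k)$ and $\sigma_k^2=V_k-V_{k-1}$, and let
$\F_k$ be generated by $S_1,\ldots,S_k$.

Each $V_k$ is determined by the earlier observations, so this is a scheme by
the strong Markov property. It does not depend on $\tau$. Its variances are $1$
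and $1/N$, where $N\leq K$. The number of variances different from $1$ is at
most $Ne^{A/3}\leq e^{A/2}\leq\sqrt m$. Hence the scheme belongs to
$\V(n,m,K)$, and $V_n\geq n-\sqrt n$.

Now fix $\tau$, and let $u$ and $\kappa$ be as in Remark~\ref{rem:tail}. Note
that $u=a+O(1/a)$ and $\Delta=o(u^2)$.

\begin{lemma}\label{lem:alarms}
With probability tending to $1$, there are at most $e^{A/3}$ alarms in $[1,n]$.
\end{lemma}
\begin{proof}
We have $\alpha\sim u$ and $\alpha^2\geq a^2-4\Delta$. The expected number of
alarms is therefore at most
$n\ell\,\tail(\alpha)\leq Cn\kappa e^{2\Delta}=o(e^{A/3})$.
\end{proof}

Next we consider the windows with left endpoint $0$. Fix $\eps>0$ and put
$$
v=u+\frac\eps u,\qquad\lambda_-=\log A,\qquad\lambda_+=\frac{\sqrt A}{\log A}.
$$
These parameters satisfy
\begin{equation}\label{eq:par}
\lambda_-\to\infty,\quad\log\frac{\lambda_+}{\lambda_-}\sim\frac12\log A,\quad
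\lambda_+^2=o(\Delta),\quad\lambda_+^2=o(N),\quad\lambda_+=o(u).
\end{equation}
Let $U(t)=B(t)/\sqrt t$ and $T=\inf\{t\geq1:U(t)\geq v\}$. Let $T^*$ be the
first multiple of $1/N$ strictly larger than $T$, so that
$T^*\leq\lfloor T\rfloor+1$. Denote by $E'$ the event that
\begin{itemize}
\item[(i)] $u^2/(2\lambda_+^2)\leq T\leq\ell-1$;
\item[(ii)] $U(\lfloor T\rfloor)\geq\alpha$;
\item[(iii)] $B(l)\geq\lambda_-l/2$ for all integers $1\leq l\leq T$.
\end{itemize}
Finally, let $E=E'\cap\{U(T^*)>u\}$. Condition (ii) ensures that an alarm is
raised in time. Condition (iii) will separate the contributions of different
left endpoints.

Let $\P_\lambda$ be the law under which $B(t)-\lambda t$ is a standard Brownian
motion.

\begin{lemma}\label{lem:tilt}
We have $\P_\lambda[E']\to1$ uniformly in $\lambda\in[\lambda_-,\lambda_+]$.
\end{lemma}
\begin{proof}
Condition (iii) fails with probability at most
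$\sum_{l\geq1}e^{-\lambda_-^2l/8}\to0$.

Introduce the intermediate level $\gamma=a-\Delta/a$. We have
$\alpha<\gamma<u<v$, and all four levels are asymptotically equivalent. Let
$T'=\inf\{t\geq1:U(t)\geq\gamma\}$. By the law of the iterated logarithm, with
probability tending to $1$ and not depending on $\lambda$,
$$
|U(t)-\lambda\sqrt t|\leq u/20\qquad\text{for all }t\in[1,\ell].
$$
Since $\lambda_+=o(u)$ and $\lambda_-\sqrt{\ell-1}/u\to\infty$, this implies
$1<T'\leq T\leq\ell-1$ and $\lambda\sqrt{T'}\geq0.9u$. In particular, (i)
holds.

To verify (ii), condition on the path up to $T'$, on the event that
$1<T'<\infty$ and $\lambda\sqrt{T'}\geq0.9u$. Then
$$
B(T'+h)=\gamma\sqrt{T'}+\lambda h+\hat B(h),\qquad h\geq0,
$$
where $\hat B$ is a standard Brownian motion. Both $(v-\gamma)\sqrt{T'}$ and
$(\gamma-\alpha)\sqrt{T'}$ are at least $\Delta/(2\lambda)$.

First, $T>T'+1$ unless
$\max_{h\leq1}\hat B(h)\geq\Delta/(2\lambda_+)-\lambda_+$, and this bound tends
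to infinity by~\eqref{eq:par}. So $\lfloor T\rfloor>T'$ with probability
tending to $1$. Second,
$$
\alpha\sqrt{T'+h}\leq\alpha\sqrt{T'}+\frac{uh}{2\sqrt{T'}}
\leq\alpha\sqrt{T'}+0.6\lambda h.
$$
Hence $U(t)\geq\alpha$ for all $t\geq T'$, unless $\hat B(h)+0.4\lambda h$ ever
falls below $-\Delta/(2\lambda)$. This has probability $e^{-0.4\Delta}\to0$.
Together, the two statements give (ii).
\end{proof}

\begin{lemma}\label{lem:single}
Let $p=\P[E]$. Then $\liminf_{n\to\infty}np\geq e^{-\tau-\eps}$ and
$p\sqrt n\to0$.
\end{lemma}
\begin{proof}
Let
$$
\Lambda(t)=\int_{\lambda_-}^{\lambda_+}e^{\lambda B(t)-\lambda^2t/2}\,
\frac{d\lambda}\lambda.
$$
The Cameron--Martin formula at the bounded stopping time $\min(T,\ell)$,
Lemma~\ref{lem:tilt} and~\eqref{eq:par} give
$$
\E[\Lambda(T)1_{E'}]
=\int_{\lambda_-}^{\lambda_+}\P_\lambda[E']\,\frac{d\lambda}\lambda
\sim\frac12\log A.
$$
On $E'$ we have $T>1$, and so $U(T)=v$. Thus
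$\Lambda(T)=\int e^{sv-s^2/2}ds/s$ over an interval of $ds/s$-measure at most
$\log u$. Splitting at $s=v-\sqrt v$, we obtain
$$
\Lambda(T)\leq e^{v^2/2}\left(e^{-v/2}\log u
+\frac{\sqrt{2\pi}}{v-\sqrt v}\right)
\sim\frac1{v\varphi(v)}\sim\frac{e^\eps}\kappa.
$$
By Remark~\ref{rem:tail}, it follows that
$\liminf n\P[E']\geq e^{-\tau-\eps}$.

On $E'$, condition (i) and the bound $T^*-T\leq1/N$ yield
$$
B(T)-u\sqrt{T^*}\geq(v-u)\sqrt T-\frac u{2N\sqrt T}
\geq\frac\eps{\sqrt2\lambda_+}-\frac{\lambda_+}{\sqrt2N}
\geq\frac\eps{2\lambda_+}.
$$
Given the path up to $T$, the increment $B(T^*)-B(T)$ is centered normal under
$\P$, with variance at most $1/N$. Therefore
$\P[E\mid E']\geq1-\tail(\eps\sqrt N/(2\lambda_+))\to1$, which proves the first
assertion.

On $E$, the process $U$ exceeds $u$ at one of the $\ell N$ multiples of $1/N$
in $(0,\ell]$. Hence $p\leq\ell N\tail(u)=n^{-1+o(1)}$.
\end{proof}

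For an integer $i\geq0$, define $E_i$, $T_i$ and $T_i^*$ in the same way as
$E$, $T$ and $T^*$, but from the path $B(i+\cdot)-B(i)$. The event $E_i$
depends only on the increments of $B$ in $[i,i+\ell]$. Let
$b=\lfloor\sqrt n\rfloor$.

\begin{lemma}\label{lem:block}
We have
$$
\P\left[\bigcup_{i=\ell}^{b-\ell}E_i\right]\geq(1-o(1))\,bp.
$$
\end{lemma}
\begin{proof}
For $i\geq\ell$, let $F_i$ be the event that $B(i)-B(i-l)<\lambda_-l/2$ for
$l=1,\ldots,\ell$. It is independent of $E_i$, and
$\P[F_i]\geq1-\sum_{l\geq1}e^{-\lambda_-^2l/8}\to1$.

Let $i<i'$ and suppose that both $E_i$ and $F_{i'}$ occur. Then $i+T_i<i'$,
since otherwise (iii) with $l=i'-i$ would contradict $F_{i'}$. The inequality
$i+T_i<i'$ implies $i+T_i^*\leq i'$. So the event $E_i\cap\{i+T_i<i'\}$ is
determined by the path up to time $i'$, and is independent of $E_{i'}$. It
follows that
$$
\P[E_i\cap F_i\cap E_{i'}\cap F_{i'}]\leq p^2.
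$$
Bonferroni's inequality for the events $E_i\cap F_i$ gives the lower bound
$(1-o(1))(b-2\ell)p-b^2p^2$. Finally, $bp\to0$ by Lemma~\ref{lem:single}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:main}(b)}]
The interval $[0,n-\sqrt n]$ contains $(1-o(1))n/b$ blocks $[rb,(r+1)b]$. The
translates of the event of Lemma~\ref{lem:block} to these blocks are
independent. Hence none of them occurs with probability at most
$\exp(-(1-o(1))np)$.

Suppose that one of them occurs, so that $E_i$ holds for some $i$ with
$i+\ell\leq n-\sqrt n\leq V_n$. By (i) and (ii), the integer
$i+\lfloor T_i\rfloor$ is an alarm. On the event of Lemma~\ref{lem:alarms}, the
following unit interval is observed with mesh $1/N$. Thus both $i$ and
$i+T_i^*$ are among $V_0,\ldots,V_n$, and $L_n>u$. By Lemma~\ref{lem:single},
$$
\limsup_{n\to\infty}\P[L_n\leq u]\leq\exp(-e^{-\tau-\eps}).
$$
The scheme does not depend on $\eps$, so we may let $\eps\downarrow0$. Together
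with part (a), this gives $\P[L_n\leq u(f(n),\tau)]\to\exp(-e^{-\tau})$ for
every $\tau\in\R$.
\end{proof}

\end{document}
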